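# How Far Locally Coherent Samples Are from Being Grammatical

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models trained on hierarchical data pass through stages in which their samples follow the grammar up to a coherence length $\xi$ and break it at larger scales. How many tokens must be changed to make such a sample grammatical? Does it take more to make it a *typical* sentence? We answer both questions for the Random Hierarchy Model with a large vocabulary $v$, at fixed branching factor $s$ and rule density $f\in(0,1)$. A partly trained model is idealized as the uniform distribution on the strings that obey the first $\ell$ levels of rules, so that $\xi=s^\ell$.

When $\ell=O(\log v)$ and boundedly many levels remain unlearned, we find the exact cost of repair. It is the number of violations times an explicit staircase function of $\ell/\log v$, away from the jumps of that function. With high probability, the same number of edits yields an exact sample of the language. At arbitrary depth, the distance to the language and the Wasserstein distance to the data both scale as $\xi^{\beta-1}$ per token, with

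$$\beta=\frac{\log 4\cdot\max\{0,\log(1/sf)\}+o(1)}{\log s\,\log v}.$$

The constant $4$ comes from a birthday mechanism: two lists of $\sqrt v$ alternative readings combine to refill the vocabulary.

## 1 Introduction

*Local coherence* comes before global coherence when a diffusion model learns compositional data. Favero et al. (2025) observed this on the Random Hierarchy Model (RHM) of Cagnetta et al. (2024), where the levels of the grammar are acquired one after another, and found a similar progression in text and images. Their main measure of progress is the fraction of samples that satisfy the rules of each level.

That measure does not say how wrong the other samples are. A violated high-level rule involves latent symbols that each span $\xi$ tokens. Must a whole span be rewritten, or is one well-chosen token enough? And if a grammatical string lies nearby, is it an ordinary sentence or a very unusual one? The second question determines what any evaluation that tolerates a few edits can detect.

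**Contributions** We study the maximum-entropy model that has learned $\ell$ levels of an RHM. Unless stated otherwise, the vocabulary is large, and the branching factor and rule density are fixed.

- For $\ell=O(\log v)$, we determine the exponent of the number of latent symbols that $k$ edits can reach from a typical block.
- If in addition boundedly many levels are unlearned, we obtain the exact distance from a sample to the language, outside a discrete set of rescaled depths. With high probability, a coupling with the true distribution attains this distance.
- For all depths, we bound the repair cost from below and the Wasserstein distance from above by power laws. Their exponents $\beta$ agree up to $o(1/\log v)$.
- For every finite vocabulary with $sf<1$, we show that changing a latent symbol typically costs at least a positive power of its span.

### 1.1 Related work

**Learning the RHM** Cagnetta & Wyart (2024) and Favero et al. (2025) estimate how many samples token-level objectives need for each level. Korchinski et al. (2026) analyze latent prediction, and Ren et al. (2026) prove guarantees for supervised layerwise training. Garnier-Brun et al. (2024) use grammars with their upper levels filtered out to describe partly trained networks, and our intermediate model is of this kind. These works concern which levels are learned and when. Ours concerns the distance between the stages.

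**Perturbing hierarchical data** Sclocchi et al. (2025) showed by a mean-field analysis that, for $sf<1$, the root symbol survives a finite amount of random noise. Kang et al. (2026) study chains of short forward–backward diffusion steps on the RHM. The branching count behind the effect of one edit, and the special role of $sf=1$, belong to this line of work. Our results concern many coordinated edits. Concentration of measure gives adversarial perturbations of order $\sqrt d$ for product distributions in dimension $d$ (Mahloujifar et al., 2019). The perturbations found here are much smaller and end inside the language. A nearest grammatical string can be computed by dynamic programming (Aho & Peterson, 1972), and we determine how far away it is.

**Techniques** The repeated merging of lists resembles the generalized birthday algorithm of Wagner (2002). The second-moment estimates are in the spirit of the leftover hash lemma (Impagliazzo et al., 1989). Bounding a transport cost through successively coarser observations is a classical idea (Dudley, 1969).

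## 2 Background and setup

### 2.1 The Random Hierarchy Model

Fix $s,v\ge2$ and $1\le m<v^{s-1}$, and let $f=m/v^{s-1}$. The rules of level $j\ge1$ form a map $\rho_j:[v]^s\to[v]\cup\{\bot\}$, where $\bot$ marks a forbidden tuple. Each $\rho_j$ is uniform among the maps that give every symbol exactly $m$ preimages, and different levels are independent.

Set $\mathcal L_0=[v]$, with $h(x)=x$. A string $x=(x_1,\dots,x_s)$ of length $s^j$ is *valid*, written $x\in\mathcal L_j$, if its children $x_i$ lie in $\mathcal L_{j-1}$ and its symbol

$$h(x)=\rho_j\big(h(x_1),\dots,h(x_s)\big)$$

is not $\bot$. Let $p_j$ be uniform on $\mathcal L_j$, and let $p_j^a$ be $p_j$ conditioned on $h(x)=a$. All symbols generate equally many strings. Hence $p_j$ is $p_{j-1}^{\otimes s}$ conditioned on an event of probability exactly $f$. The data distribution is $p_L$, on strings of length $d=s^L$.

We write $\mathbb E$ for averages over strings at fixed rules, and $\langle\cdot\rangle$ for averages over rules. For a vector $\mu$, $|\mu|$ is the sum of its entries and $\|\mu\|$ is its Euclidean norm.

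### 2.2 Locally coherent models

A model that has learned $\ell<L$ levels is represented by

$$q_\ell=p_\ell^{\otimes s^{L-\ell}}.$$

This is the uniform distribution on strings whose blocks of length $\xi=s^\ell$ are all valid. It is what a diffusion model generates when it denoises each block separately with the exact score of $p_\ell$. Its samples are fully grammatical with probability $f^{(d/\xi-1)/(s-1)}$.

A node of the tree is valid if the substring below it is. A *violation* is an invalid node whose children are all valid. Distinct violations span disjoint substrings. We denote their number by $V(x)$.

An *edit* substitutes one token, and $|x-y|$ is the Hamming distance between strings. We study

$$\Delta(x)=\min_{y\in\mathcal L_L}|x-y|,\qquad W(q_\ell,p_L)=\min_{\text{couplings}}\mathbb E|x-y|.$$

The first is the cost of making a sample grammatical, and the second is the cost of making it typical. Always $\mathbb E_{q_\ell}\Delta\le W(q_\ell,p_L)$.

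**Asymptotic regime** Except in Proposition 4.1, $s$ is fixed, $v\to\infty$ and $f\to f_0\in(0,1)$. We set

$$\kappa=\max\Big\{0,\log\frac1{sf_0}\Big\},\qquad \tau=\tau(\ell)=\frac{\kappa\,\ell}{\log v}.$$

## 3 How many edits repair a sample

### 3.1 Changing one latent symbol

Let $\lg$ be the piecewise linear interpolation of $\log_2$ between powers of two:

$$\lg k=n+\frac{k-2^n}{2^n}\qquad\text{for }2^n\le k\le2^{n+1}.$$

On $[1,\infty)$ it is increasing and concave, with $\lg 2k=1+\lg k$ and $\lg k\le\log_2k$. Define

$$\tau_k=1+\tfrac12\lg k,\qquad \phi_k(\tau)=\min\{1,\tau_k-\tau\},\qquad k^*(\tau)=\min\{k\in\mathbb N,\ k\ge1:\tau_k>\tau\}.$$

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $\tau_k$ | 1 | 3/2 | 7/4 | 2 | 17/8 | 9/4 | 19/8 | 5/2 |

Thus $k^*(\tau)$ is of order $4^\tau$. For $x\in\mathcal L_\ell$, let $N_k(x)$ count the symbols other than $h(x)$ that generate some string within $k$ edits of $x$.

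**Theorem 3.1.** *Fix an integer $k\ge1$. Let $\ell=O(\log v)$ with $\tau\to\tau_\infty$, and draw the rules and $x\sim p_\ell$.*

- *If $\tau_\infty<\tau_k$, then $\log N_k(x)/\log v\to\phi_k(\tau_\infty)$ in probability.*
- *If $\tau_\infty>\tau_k$, then $N_k(x)=0$ with probability tending to one.*

### 3.2 Repairing a whole sample

**Theorem 3.2.** *Let $L-\ell\ge1$ be fixed. Let $\ell=O(\log v)$ with $\tau\to\tau_\infty\notin\{\tau_1,\tau_2,\dots\}$. There is a coupling of $x\sim q_\ell$ and $y\sim p_L$, depending on the rules, such that with probability tending to one*

$$|x-y|=\Delta(x)=k^*(\tau_\infty)\,V(x).$$

The edits that fix a violation also satisfy every rule above it, at no further cost. Among the shortest repairs there is still enough freedom to reproduce the data distribution.

### 3.3 Dependence on the coherence length

The next result places no restriction on either depth.

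**Theorem 3.3.** *For $\varepsilon>0$, let*

$$\beta_\pm=\frac{\max\{0,\ \kappa\log4\pm\varepsilon\}}{\log s\,\log v}.$$

*There are $C,\theta>0$, depending only on $s,f_0,\varepsilon$, such that the following holds for all large $v$, all $\ell\ge0$ and all $\lambda\ge1$. With probability at least $1-C\lambda^{-\theta}$ over the rules, simultaneously for all $L>\ell$,*

$$\lambda^{-1}\xi^{\beta_--1}\le\frac{\mathbb E_{q_\ell}\Delta}{d}\le\frac{W(q_\ell,p_L)}{d}\le\lambda\,\xi^{\beta_+-1}.$$

In particular, fix a large $v$ and take $\lambda=\ell^{2/\theta}$. By the Borel–Cantelli lemma, both distances per token almost surely lie between $\xi^{\beta_--1-o(1)}$ and $\xi^{\beta_+-1+o(1)}$ as $\ell\to\infty$.

## 4 Theoretical analysis

We first describe the mechanism informally. One edit offers about $v$ alternative symbols. At each level, alternatives arrive from $s$ children and a fraction $f$ survive, so about $v(sf)^\ell$ remain at level $\ell$. Counting edited strings in the same way gives $v^k(sf)^\ell$ for $k$ edits, which suggests that $k\approx\tau$ is enough.

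This count is too optimistic, because a node can pass at most $v$ distinct symbols to its parent. Combining two full lists wastes nearly all their combinations. It is better to let each list shrink to $\sqrt v$ and only then combine them. The cost therefore doubles each time $\tau$ increases by $1/2$.

The proofs use two elementary facts.

**Sampling** Let $S$ be a uniformly random nonempty subset of prescribed size, occupying a fraction $r$ of a finite set. For a vector $\mu$ on that set, with average entry $\bar\mu$, the formula for sampling without replacement gives

$$\langle\mu(S)\rangle=r|\mu|,\qquad \operatorname{Var}\mu(S)\le r\|\mu-\bar\mu\|^2\le r\|\mu\|^2.\tag{1}$$

**Planting** Fix the rules below level $j$, then draw $\rho_j$ and $x\sim p_j$. Every tuple is allowed with the same probability $f$, so the children of $x$ are independent with law $p_{j-1}$. Let $\nu^*$ be the tuple of their symbols. Given the children and $h(x)$, the map $\rho_j$ is uniform subject to $\rho_j(\nu^*)=h(x)$.

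The tuples with a parent other than $h(x)$ therefore form a uniform subset of $[v]^s\setminus\{\nu^*\}$ of density

$$\varphi=\frac{(v-1)m}{v^s-1}\le f.$$

Those with a given parent $a\ne h(x)$ form a uniform subset of density $\varphi/(v-1)$. Note that $\varphi/f\to1$ as $v\to\infty$.

### 4.1 The vocabulary bottleneck

**Proposition 4.1.** *For all $s,v,m,\ell$ and all real $A,k\ge1$,*

$$\big\langle\mathbb E_{p_\ell}N_k\big\rangle\le v\,(A\sqrt v)^{\lg k}\Big(sf+\frac{2^s}{A}\Big)^{\ell}.$$

The proof, in Appendix A, uses the bottleneck to turn a nonlinear recursion into a linear one. If $sf<1$, take $A=2^{s+1}/(1-sf)$. The bound then tends to zero as $\ell\to\infty$ for $k=\xi^{b}$ with $b>0$ small enough. So the cost of changing a symbol grows polynomially in $\xi$ for every such finite vocabulary.

### 4.2 Building cheap edits

A *$k$-move at level $j$* is a symmetric function $K:\mathcal L_j\times\mathcal L_j\to[0,\infty)$ supported on pairs with $|x-y|\le k$ and $h(x)\ne h(y)$. Put

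$$w_x(a)=\sum_{y:\,h(y)=a}K(x,y),\qquad R_x=|w_x|,$$

$$\sigma(K)=\mathbb E_{p_j}(R_x-1)^2,\qquad\gamma(K)=\mathbb E_{p_j}\|w_x\|^2.$$

Small $\sigma$ means that $K$ is nearly doubly stochastic. Small $\gamma$ means that it spreads its weight over many symbols.

**Proposition 4.2.** *Fix an integer $k\ge1$ and $t,\phi_0,\delta>0$. There is $\eta>0$ such that the following holds for all large $v$ and all $\ell\le t\log v$ with $\phi:=\phi_k(\tau)\ge\phi_0$. There is a $k$-move at level $\ell$, built from $\rho_1,\dots,\rho_\ell$, that with probability at least $1-v^{-\eta}$ satisfies*

$$\gamma\le v^{-\phi+\delta},\qquad\sigma\le v^{-\min\{\phi,1/4\}+\delta}.$$

The proof is in Appendix B.

*Proof of Theorem 3.1.* By Cauchy–Schwarz, $R_x^2\le N_k(x)\|w_x\|^2$. Proposition 4.2 and Markov's inequality then give the lower bound on $N_k$.

For the upper bound, $N_k\le v$ suffices when $\kappa=0$. When $\kappa>0$, Proposition 4.1 with $A=\log v$ also gives $\langle\mathbb EN_k\rangle\le v^{\tau_k-\tau_\infty+o(1)}$. Markov's inequality finishes both cases of the theorem. ∎

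### 4.3 From edits to couplings

Theorem 3.2 follows by applying a move to one block under each violation. The symmetry of the move lets us compute the law of the repaired string (Appendix C).

Theorem 3.3 needs another idea. An error of probability $v^{-\eta}$ can dominate the expected cost if it forces a whole block to be rewritten. We therefore remove the error in stages. Stage $i$ edits $s^i$ blocks and leaves a dependence on the root symbol of size $v^{-(i-3)/5}$, so the total cost is dominated by the first stages. This gives exact couplings at depth $O(\log v)$, which can be composed to reach any depth (Appendix D).

## 5 Consequences for evaluating generated data

**Robust judges** Suppose that a judge, with probability at least $1-\alpha$ over real sentences, accepts every string within $r$ edits of the sentence. By Markov's inequality under an optimal coupling, it accepts a sample of $q_\ell$ with probability at least

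$$1-\alpha-W(q_\ell,p_L)/r.$$

In the regime of Theorem 3.3, tolerating arbitrary edits to a fraction of tokens much larger than $\xi^{\beta_+-1}$ therefore makes the judge blind to the unlearned levels. This holds even when almost every sample is ungrammatical.

**Feature distances** Let $\Psi$ map strings to a Hilbert space, with $\|\Psi(x)-\Psi(y)\|\le|x-y|/d$. The distance between the mean features of real and generated data is at most $W/d$. The feature $\Psi=\Delta/d$ attains $\mathbb E\Delta/d$. Theorem 3.3 thus bounds from both sides the largest discrepancy that such a feature map can report.

**Learning curves** Favero et al. (2025) argue, and check numerically, that level $\ell$ is learned from $P\propto m^{\ell+1}$ examples. Suppose that this law holds and that the trained model is described by $q_\ell$. Then its Wasserstein error per token decays as $P^{-(1-\beta)\log s/\log m}$, with $\beta$ between $\beta_-$ and $\beta_+$. We do not prove either premise.

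## 6 Conclusions

In an RHM with a large vocabulary and fixed rule density, a locally coherent sample is close to a typical sentence. Fixing a violation of span $\xi$ takes about $\xi^\beta$ edits, with $\beta=O(1/\log v)$. To that order, requiring the right distribution costs no more than requiring grammaticality.

The sharp results are asymptotic in $v$, and they are not numerical predictions for the small vocabularies used in experiments. The exact exponents at fixed $v$ remain open, as does the question of whether repair and transport share the same exponent there. It would also be informative to measure, along the training of a language model, how few substitutions make a generated passage consistent.

# Supplementary Material

## A Lower bounds on the number of edits

### A.1 Proof of Proposition 4.1

For $x\in\mathcal L_j$, let $c(x,a)$ be the distance from $x$ to the strings generated by $a$. Put $B=A\sqrt v$ and $g(k)=B^{\lg k}$, and define

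$$\Phi(x)=\sum_{a\ne h(x)}\frac1{g(c(x,a))}.$$

Then $N_k(x)\le g(k)\Phi(x)$, and $\Phi=v-1$ at level $0$. It suffices to show that $\langle\mathbb E\Phi\rangle$ is multiplied by at most $sf+2^s/A$ at each level.

Let $x=(x_1,\dots,x_s)$ have child symbols $\nu^*$. For each $a\ne h(x)$, choose a rule $\nu(a)\in\rho_j^{-1}(a)$ that attains $c(x,a)$. Let $I(a)$ be the nonempty set of positions where $\nu(a)$ differs from $\nu^*$. Then

$$c(x,a)=\sum_{i\in I(a)}c(x_i,\nu_i(a)),$$

and distinct symbols have distinct rules. We split $\Phi(x)$ according to $I(a)$.

**One child changes** Each tuple that differs from $\nu^*$ in one position has a parent other than $h(x)$ with probability $\varphi\le f$. Given the children, the terms with $|I(a)|=1$ therefore have expected sum at most $f\sum_i\Phi(x_i)$.

**Several children change** Set $e_2=1$, $e_3=3/2$, and $e_n=2$ for $n\ge4$. We claim that $\lg(nu)\ge\lg u+e_n$ for $u\ge1$.

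For $n=2$ and $n\ge4$, this follows from the doubling relation and monotonicity. For $n=3$, the doubling relation reduces it to $u\in[1,2]$. There $\lg3u-\lg u$ equals $1+u/2$ if $u\le4/3$, and $2-u/4$ otherwise. Both are at least $3/2$.

By concavity of $\lg$, for $k_1,\dots,k_n\ge1$,

$$g(k_1+\dots+k_n)\ge B^{e_n}\prod_i g(k_i)^{1/n}.$$

Fix $I$ with $|I|=n\ge2$. At most $v$ symbols have $I(a)=I$, so Hölder's inequality gives

$$\sum_{a:\,I(a)=I}\frac1{g(c(x,a))}\le\frac{v^{1-1/n}}{B^{e_n}}\bigg(\sum_{a:\,I(a)=I}\ \prod_{i\in I}\frac1{g(c(x_i,\nu_i(a)))}\bigg)^{1/n}\le\frac{v^{1-1/n}}{B^{e_n}}\prod_{i\in I}\Phi(x_i)^{1/n}.$$

Since $e_n\ge1$ and $e_n/2\ge1-1/n$, the prefactor is at most $1/A$. The geometric mean is at most the arithmetic mean.

There are fewer than $2^s$ sets $I$, and by planting each child has law $p_{j-1}$. Averaging and adding the two cases proves the claim. ∎

### A.2 The lower bound in Theorem 3.3

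For real $k>0$, let $r(k)=p_\ell(N_k\ge1)$, which is zero if $k<1$. Suppose that $r(k)\le(1-f)/(2s)$.

Under $q_\ell$, a node of level $\ell+1$ is then, with probability at least $(1-f)/2$, invalid and such that no child can change symbol in at most $k$ edits. Any repair makes more than $k$ edits below such a node. There are $d/(s\xi)$ nodes at that level, so for every $L>\ell$,

$$\frac{\mathbb E_{q_\ell}\Delta}{d}\ge\frac{(1-f)k}{2s\,\xi}.$$

Take $k=2s\,\xi^{\beta_-}/((1-f)\lambda)$, which makes the right side $\lambda^{-1}\xi^{\beta_--1}$. By enlarging $C$ we may assume $\lambda\ge8s/(1-f)$. If $k<1$ we are done. Otherwise $\beta_->0$, and hence $\kappa>0$.

Use Proposition 4.1 with $A=\log v$, and put $b=\log_2(A\sqrt v)=(1+o(1))\log v/\log4$. For large $v$ we have $b\ge1$, $v\le4^b$ and

$$sf+2^s/A=e^{-\kappa+o(1)}\le s^{-\beta_-b}.$$

Therefore

$$\langle r(k)\rangle\le\big(4k\,\xi^{-\beta_-}\big)^b\le\frac{8s}{(1-f)\lambda}.$$

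By Markov's inequality, the assumption on $r(k)$ fails with probability at most $C/\lambda$. This suffices, since we will take $\theta\le1$. ∎

## B Construction of the moves

At level $0$, take $K(x,y)=\mathbf 1[x\ne y]/(v-1)$. This is a $1$-move with $\sigma=0$ and $\gamma=1/(v-1)$.

Two operations produce a move one level higher. Both formulas below apply to valid pairs with $h(x)\ne h(y)$, and $K'$ is zero on other pairs.

- The *lift* of a $k$-move $K$ is the $k$-move
$$K'(x,y)=\frac1{s\varphi}\sum_{i=1}^sK(x_i,y_i)\,\mathbf 1[x_{i'}=y_{i'}\text{ for }i'\ne i].$$
- The *merge* of a $k_1$-move $K_1$ and a $k_2$-move $K_2$ is the $(k_1+k_2)$-move
$$K'(x,y)=\frac1\varphi K_1(x_1,y_1)K_2(x_2,y_2)\,\mathbf 1[x_i=y_i\text{ for }i>2].$$

In both cases $w'_x(a)=\mu(\rho^{-1}(a))/\varphi$ for $a\ne h(x)$. Here $\rho$ is the new level of rules, and $\mu$ is a nonnegative vector on $[v]^s\setminus\{\nu^*\}$ determined by the children.

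For a lift, the $s$ contributions to $\mu$ have disjoint supports, so

$$|\mu|=\frac1s\sum_iR_{x_i},\qquad\|\mu\|^2=\frac1{s^2}\sum_i\|w_{x_i}\|^2.$$

For a merge, $\mu$ is a tensor product, so its mass and its norm are the products of those of the two factors.

Given the children and $h(x)$, planting and (1) yield

$$\langle(R'_x-1)^2\rangle\le(|\mu|-1)^2+\frac{\|\mu\|^2}\varphi,\qquad\langle\|w'_x\|^2\rangle\le\frac{|\mu|^2}{v-1}+\frac{\|\mu\|^2}\varphi.$$

Now average over the independent children, keeping the lower rules fixed. Put $\Lambda=\max\{1,1/(s\varphi)\}=e^{\kappa+o(1)}$. Convexity and $R^2\le2+2(R-1)^2$ give, for a lift,

$$\langle\sigma'\rangle\le\sigma+\Lambda\gamma,\qquad\langle\gamma'\rangle\le\Lambda\gamma+\frac{2(1+\sigma)}{v-1}.\tag{2}$$

For a merge, expand $R_1R_2-1=(R_1-1)+(R_2-1)+(R_1-1)(R_2-1)$ to get

$$\langle\sigma'\rangle\le3(\sigma_1+\sigma_2+\sigma_1\sigma_2)+\frac{\gamma_1\gamma_2}\varphi,\qquad\langle\gamma'\rangle\le\frac{\gamma_1\gamma_2}\varphi+\frac{4(1+\sigma_1)(1+\sigma_2)}{v-1}.\tag{3}$$

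The bounds (2) are affine, so they can be iterated in expectation. Start from a move with parameters $\sigma_0,\gamma_0$, and put $\gamma^*=\Lambda^n(\gamma_0+8n/v)$. If $\sigma_0+n\gamma^*\le1$, induction on the number of lifts shows that after $n$ of them

$$\langle\gamma\rangle\le\gamma^*,\qquad\langle\sigma\rangle\le\sigma_0+n\gamma^*.\tag{4}$$

*Proof of Proposition 4.2.* We use induction on $k$. We may assume $\delta<\min\{\phi_0,1/4\}$, and we put $\delta'=\delta/10$. All $o(1)$ terms are uniform in $\ell\le t\log v$.

If $k=1$ or $\tau=0$, lift the level-$0$ move $\ell$ times. By (4), both expectations are at most $v^{\tau-1+o(1)}$, and Markov's inequality gives the result.

Otherwise let $k_1=\lfloor k/2\rfloor$ and $k_2=\lceil k/2\rceil$, and set $\psi_i=\tau_{k_i}-\tau_k+1$. Since $\lg$ is linear between consecutive integers, $\lg k_1+\lg k_2=2\lg k-2$. Hence $\psi_1+\psi_2=1$. Also $|\psi_1-\psi_2|\le1/2$, so each $\psi_i$ lies in $[1/4,3/4]$.

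*Case $\tau\le\tau_k-1$.* At level $\ell-1$ we have $\phi_{k_i}\ge\psi_i$. Take the $k_1$-move and $k_2$-move that the induction hypothesis provides with $\delta'$, and merge them. By (3) and Markov's inequality,

$$\gamma\le v^{-1+4\delta'},\qquad\sigma\le v^{-1/4+3\delta'},$$

except with polynomially small probability.

*Case $\tau>\tau_k-1$.* Apply the previous case at the last level $\ell_0$ with $\tau(\ell_0)\le\tau_k-1$. Then lift $n=\ell-\ell_0$ times. Here $\Lambda^n=v^{\tau-\tau_k+1+o(1)}$, so $\gamma^*\le v^{-\phi+4\delta'+o(1)}$. Since $\phi\ge\phi_0>\delta$ and $n=O(\log v)$, the condition for (4) holds. A final use of Markov's inequality proves the claim. ∎

## C Proof of Theorem 3.2

Write $k^*=k^*(\tau_\infty)$, and call the nodes of level $\ell$ *blocks*. Let $n_0$ be the number of nodes above level $\ell$. It is fixed, and $p_L=q_\ell/f^{n_0}$ on $\mathcal L_L$.

**Lower bound** Any repair must change the symbol of some block under each violation. By Theorem 3.1, with probability tending to one, no block can change symbol in fewer than $k^*$ edits. Hence $\Delta(x)\ge k^*V(x)$.

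**Weights of valid completions** Let $K$ be a $k^*$-move at level $\ell$ with $\sigma,\gamma\to0$ in probability, as given by Proposition 4.2. For a set $S$ of blocks, let $K_S$ be the product of $K$ on the blocks in $S$ and the identity on the others.

Take a node $o$ and a nonempty set $S$ of blocks in its subtree. Let $\mathcal A$ be the set of nodes above level $\ell$ on the paths from $S$ to $o$. Let $E$ be the event that all nodes of this subtree outside $\mathcal A$ are valid in $x$. Writing $x_o$ for the substring below $o$, define

$$w^o(a)=\sum_{y\text{ valid},\ h(y)=a}K_S(x_o,y).$$

We claim that, in probability over the rules,

$$\mathbb E_{q_\ell}\Big[\|w^o\|^2+\big(|w^o|-f^{|\mathcal A|}\mathbf 1_E\big)^2\Big]\longrightarrow0.\tag{5}$$

At level $\ell$ the left side is $\gamma+\sigma$. At a higher level, $w^o(a)=\mu(\rho^{-1}(a))$, where $\mu$ is the tensor product of the children's vectors. A child containing no block of $S$ contributes the indicator of its symbol, or zero if it is invalid.

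The children are independent under $q_\ell$, and at least one contains a block of $S$. By induction, $\|\mu\|$ and $|\mu|-f^{|\mathcal A|-1}\mathbf 1_E$ tend to zero in $L^2(q_\ell)$, in probability over the rules. Moreover, $\mu$ is independent of the rules $\rho$ at the level of $o$. So (1) gives

$$\big\langle(|w^o|-f|\mu|)^2\big\rangle\le\|\mu\|^2,\qquad\langle\|w^o\|^2\rangle\le|\mu|^2/v+\|\mu\|^2.$$

Markov's inequality, conditional on the lower rules, proves (5).

**The coupling** A *pattern* $\mathcal V$ is a set of nodes above level $\ell$, none an ancestor of another. Let $S(\mathcal V)$ consist of the leftmost block under each of them, and let $\mathcal A(\mathcal V)$ be the set of all proper ancestors of these blocks. With $\mathcal V(x)$ the set of violations of $x$, define

$$\pi(x,y)=q_\ell(x)\,f^{-|\mathcal A(\mathcal V(x))|}\,K_{S(\mathcal V(x))}(x,y)\,\mathbf 1[y\in\mathcal L_L].$$

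On the support of $\pi$ we have $|x-y|\le k^*V(x)$. Every invalid node of $x$ lies in $\mathcal A(\mathcal V(x))$. By (5) at the root, summed over the finitely many patterns, the first marginal of $\pi$ is $q_\ell+o(1)$ in $\ell^1$.

Since $K$ is symmetric and $q_\ell$ is uniform, the second marginal at $y\in\mathcal L_L$ equals

$$p_L(y)\sum_{\mathcal V}f^{n_0-|\mathcal A(\mathcal V)|}\sum_xK_{S(\mathcal V)}(y,x)\,\mathbf 1[\mathcal V(x)=\mathcal V].$$

Suppose that $x$ differs from $y$ only on $S(\mathcal V)$. Then $\mathcal V(x)=\mathcal V$ if and only if each $o\in\mathcal V$ is invalid while its first child $o_1$ is valid. Indeed, any further violation would be an ancestor or a descendant of one of these, which is impossible.

The inner sum therefore factorizes as $\prod_{o\in\mathcal V}(|w^{o_1}|-|w^o|)$, with the weights computed from $y$. The factors are independent under $q_\ell$, and $p_L\le q_\ell/f^{n_0}$. By (5), this product is

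$$\prod_{o\in\mathcal V}(1-f)f^{t_o-1}+o(1)\quad\text{in }L^2(p_L),$$

where $\ell+t_o$ is the level of $o$.

A string with violation set $\mathcal V$ has exactly $n_0-|\mathcal A(\mathcal V)|+\sum_o(t_o-1)$ valid nodes above level $\ell$. Each of these contributes a factor $f$ to the probability of the pattern, and each violation contributes $1-f$. Consequently

$$f^{n_0-|\mathcal A(\mathcal V)|}\prod_{o\in\mathcal V}(1-f)f^{t_o-1}=q_\ell\big(\mathcal V(x)=\mathcal V\big).$$

These numbers sum to one, so the second marginal is $p_L+o(1)$ in $\ell^1$.

Scale down the rows of $\pi$ whose mass exceeds $q_\ell$, and then the columns whose mass exceeds $p_L$. The remaining mass is $1-o(1)$. Complete it to a coupling arbitrarily. Then $|x-y|\le k^*V(x)$ with probability tending to one, and the lower bound gives both equalities. ∎

## D The upper bound in Theorem 3.3

Define the mean transport cost between two symbols of level $n$:

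$$D_n=\frac1{v(v-1)}\sum_{a\ne b}W(p_n^a,p_n^b)\le s^n.$$

### D.1 Channels that hide a symbol

Consider a channel with input $x\sim p_j$ and output $z$. Let $u_z$ be the posterior law of $h(x)$, and set

$$\zeta=\mathbb E\|u_z\|^2\in[1/v,1],\qquad J=v\zeta-1.$$

Then $J$ is the $\chi^2$ divergence of the law of $(h(x),z)$ from the product of its marginals. By Cauchy–Schwarz,

$$\frac1v\sum_a\big\|\operatorname{law}(z\mid h=a)-\operatorname{law}(z)\big\|_1\le\sqrt J.\tag{6}$$

**Lemma D.1.** *A $k$-move yields a channel that makes at most $k$ edits and has $\zeta\le\gamma+\sqrt\sigma$.*

*Proof.* Move from $x$ to $z\ne x$ with probability $K(x,z)/\max\{1,R_x,R_z\}$, and stay at $x$ with the remaining probability $r_x$. This stochastic matrix is symmetric. So $z\sim p_j$, and the posterior of $x$ is row $z$ of the matrix. Hence $\|u_z\|^2\le\|w_z\|^2+r_z$.

The normalization removes from $K(x,z)$ at most a fraction $(1-1/R_x)_++(1-1/R_z)_+$. By symmetry,

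$$\mathbb Er_x\le\mathbb E(1-R_x)+2\,\mathbb E(R_x-1)_+=\mathbb E|R_x-1|\le\sqrt\sigma.\qquad∎$$

**Lemma D.2.** *Apply independent channels, with parameters $J_1,\dots,J_s$, to the children of $x\sim p_{j+1}$. Suppose that they do not depend on $\rho_{j+1}$. Averaged over $\rho_{j+1}$, the combined channel satisfies*

$$\langle J'\rangle\le\frac4m\Big(\prod_i(1+J_i)-1\Big).$$

*Proof.* Let $\Pi$ be the law of $z=(z_1,\dots,z_s)$ when the input has law $p_j^{\otimes s}$. Let $\mu=\bigotimes_iu_{z_i}$ be the corresponding posterior of the child symbols. Under $p_{j+1}$, the pair $(z,a)$ has probability $\Pi(z)\tilde u(a)$, where $\tilde u(a)=\mu(\rho_{j+1}^{-1}(a))/f$. With $Z=|\tilde u|$,

$$J'=\mathbb E_\Pi\Big[vZ\,\big\|\tilde u/Z-1/v\big\|^2\Big],$$

where the integrand is zero if $Z=0$.

If $Z\ge1/2$, the integrand is at most $2v\|\tilde u-Z/v\|^2\le2v\|\tilde u-1/v\|^2$. If $Z<1/2$, it is at most $v/2\le2v(Z-1)^2$.

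By (1), each of $\langle\|\tilde u-1/v\|^2\rangle$ and $\langle(Z-1)^2\rangle$ is at most $\|\mu-\bar\mu\|^2/f$. Finally,

$$\mathbb E_\Pi\|\mu-\bar\mu\|^2=v^{-s}\Big(\prod_i(1+J_i)-1\Big),$$

and $fv^{s-1}=m$. ∎

### D.2 Logarithmic depth

**Lemma D.3.** *For each $t>0$ there are $T$ and $\eta>0$ such that, for all large $v$ and all $T\le n\le t\log v$,*

$$D_n\le12s^4\,4^{\kappa t}$$

*with probability at least $1-v^{-\eta}$.*

*Proof.* Choose an integer $T$ with $(T-3)/5>t\log s+1$. Let $k=2^{\lceil2\kappa t\rceil}\le2\cdot4^{\kappa t}$, so that $\phi_k=1$ at every level up to $t\log v$.

Apply Proposition 4.2 at level $n-T$ with $\delta=0.01$, followed by Lemma D.1. Except with polynomially small probability, we obtain a channel that makes at most $k$ edits and has $\zeta\le v^{-0.11}$.

*Nested observations.* Measure depth from the root. For $4\le i\le T$, let $I_i$ consist of the leftmost depth-$T$ descendant of each node of depth $i$. Then $|I_i|=s^i$ and $I_i\subset I_{i+1}$.

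Let $z^{(i)}$ be obtained from $x$ by applying the channel to the blocks in $I_i$. We generate $z^{(i+1)}$ from $z^{(i)}$ by treating only the additional blocks, so that $x,z^{(4)},\dots,z^{(T)}$ is a Markov chain.

*Decay of information.* Put $\alpha=1/(1000T)$. There are boundedly many pairs of a stage $i$ and a node of depth less than $T$. By Markov's inequality, with probability $1-O(v^{-\alpha})$, the bound of Lemma D.2 holds at all of them without averaging, up to a factor $v^\alpha$. In particular, for large $v$,

$$\zeta'\le\frac1v+v^{2\alpha}\prod_{r=1}^s\zeta_r.$$

Fix a stage $i$. On the path from a block of $I_i$ to its ancestor of depth $i$, the value of $\zeta$ grows by at most $v^{3\alpha}$ per level. So every node of depth $i$ has $\zeta\le v^{-0.1}$.

Above depth $i$, all $s\ge2$ children satisfy the current bound. The next three levels therefore have $\zeta\le v^{-0.19}$, $v^{-0.37}$ and $v^{-0.73}$. The fourth has $J\le v^{1+2\alpha-1.46}\le v^{-2/5}$.

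Once $J\le1$, each further level multiplies the bound on $J$ by at most $4\cdot2^sv^\alpha/m\le v^{-2/5}$. At the root, $J\le v^{-2(i-3)/5}$.

Write $\epsilon_i(a)=\|\operatorname{law}(z^{(i)}\mid h=a)-\operatorname{law}(z^{(i)})\|_1$. By (6), its average over $a$ is at most $v^{-(i-3)/5}$.

*Summing over stages.* Let $F$ be $1$-Lipschitz on $[v]^{s^n}$, shifted so that $|F|\le s^n$. Decompose

$$F(x)=\big[F(x)-F(z^{(4)})\big]+\sum_{i=4}^{T-1}\big[F(z^{(i)})-F(z^{(i+1)})\big]+F(z^{(T)}).$$

The first bracket is at most $s^4k$ in absolute value. The conditional mean of the $i$th summand given $z^{(i)}$ is at most $s^{i+1}k$ in absolute value, and it is the same function of $z^{(i)}$ under $p_n^a$ and $p_n$. By Kantorovich duality,

$$W(p_n^a,p_n)\le2s^4k+\sum_{i=4}^{T-1}s^{i+1}k\,\epsilon_i(a)+s^n\epsilon_T(a).$$

Since $s^n\le v^{t\log s}$, the average of the right side over $a$ is $2s^4k+o(1)$. The triangle inequality gives $D_n\le6s^4k$. ∎

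### D.3 Arbitrary depth

**Composition** Take two laws on strings of level-$j$ symbols, both independent of $\rho_1,\dots,\rho_j$. Expand each symbol $a$ independently according to $p_j^a$.

In an optimal coupling of the symbol strings, let $\omega_{ab}$ be the expected number of positions showing the pair $(a,b)$. Coupling the expansions position by position costs at most $\sum_{a\ne b}\omega_{ab}W(p_j^a,p_j^b)$.

Composing $\rho_j$ with an independent uniform permutation of the symbols changes neither its law nor the value of $D_j$. Averaging over that permutation and using Jensen's inequality gives, for $0<\theta\le1$ and fixed $\omega$,

$$\Big\langle\Big(\sum_{a\ne b}\omega_{ab}W(p_j^a,p_j^b)\Big)^{\theta}\Big\rangle\le\Big(\sum_{a\ne b}\omega_{ab}\Big)^{\theta}M_j,\qquad M_j:=\langle D_j^\theta\rangle.\tag{7}$$

Apply this to the symbol strings generated by two distinct symbols of level $j+n$, with $\omega$ averaged over all such pairs. Levels $j+1,\dots,j+n$ form an independent RHM, and $\sum_{a\ne b}\omega_{ab}$ is its value of $D_n$. Hence

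$$M_{j+n}\le M_jM_n.$$

**The exponent** Choose $t$ with $\log(13s^4)/t<\varepsilon$. Take $T$ and $\eta$ from Lemma D.3, and set

$$\theta=\min\Big\{1,\frac{\eta}{2t\log s}\Big\},\qquad n_*=\lfloor t\log v\rfloor.$$

For large $v$ and $T\le n\le n_*$,

$$M_n\le(12s^44^{\kappa t})^\theta+v^{-\eta}s^{\theta n}\le(13s^44^{\kappa t})^\theta.$$

For $n<T$ we have $M_n\le s^T$. Dividing $j$ by $n_*$ with remainder gives, for large $v$ and all $j\ge0$,

$$M_j\le C\,(13s^44^{\kappa t})^{\theta j/n_*}\le C\,s^{\theta\beta_+j}.$$

**Summing over levels** Let $G_j=W(p_j^{\otimes s},p_{j+1})$. Both laws are expansions of strings of $s$ symbols, so (7) gives $\langle G_j^\theta\rangle\le s^\theta M_j$.

With $q_L=p_L$, coupling block by block gives $W(q_j,q_{j+1})\le s^{L-j-1}G_j$. Therefore, for every $L>\ell$,

$$\frac{W(q_\ell,p_L)}d\le Y_\ell:=\sum_{j\ge\ell}s^{-j-1}G_j.$$

For large $v$ we have $\beta_+\le1/2$. Since $\theta\le1$,

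$$\langle Y_\ell^\theta\rangle\le C\sum_{j\ge\ell}s^{-\theta(1-\beta_+)j}\le C'\,\xi^{\theta(\beta_+-1)}.$$

By Markov's inequality, $Y_\ell\le\lambda\,\xi^{\beta_+-1}$ with probability at least $1-C'\lambda^{-\theta}$. Together with Appendix A.2, this proves Theorem 3.3. ∎
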